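# Heuristic-Driven "Treasure Hunt" with Inconsistent Heuristics: Tight Bounds for Agent-Centered A\* on Bi-Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an agent looks for a goal in an unknown graph and always heads for the unexplored edge that minimizes known distance plus heuristic value. This rule is called Agent-Centered A\* (AC-A\*). We ask how much inconsistent heuristic values can cost it, and whether it matters that traversing an edge tells the agent how to go back.

We answer both questions for bi-directed graphs with $m$ edges and total edge length $W$. Let $\eta_1\ge\eta_2\ge\cdots$ be the amounts by which the values of the edges deviate from a consistent heuristic. If a traversal reveals the opposite edge and its length, AC-A\* travels $O(W\log m+\sum_i\sqrt{W\eta_i/i})$. Otherwise it travels $O(W\log m+\sum_i\eta_i)$. Under worst-case tie-breaking, unit-length examples match both bounds for every prescribed sequence of errors of size at most a constant fraction of $W$. For admissible heuristics, the worst case is thus $\Theta(W\sqrt m)$ in the first model and $\Theta(Wm)$ in the second.

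We also study the average case on unit-length graphs. If each pair of opposite edges receives an independent uniform error from $[0,\eta]$, where $2\le\eta\le m$, the expected travel is $O(m\log m+m\sqrt{\eta/\log\eta})$ in both models. The second term cannot be improved.

## 1 Introduction

This paper studies (1) how the travel of a greedy agent depends on the errors of its heuristic, and (2) how that dependence changes when the agent knows how to undo its moves.

Smirnov, Koenig, and Veloso [12] proposed their Variable Edge Cost Algorithm (VECA) to protect AC-A\* and similar algorithms from misleading heuristic values. The danger that they cite is a factor of $\Omega(\log|V|/\log\log|V|)$ over the weight of the graph. However, this factor already occurs when all heuristic values are zero. It therefore leaves the following question open:

> How far can AC-A\* be made to walk *because* its heuristic values are wrong, given how many of them are wrong and by how much?

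Two features of their model shape the answer. First, heuristic values are attached to directed edges, so an edge and its opposite can have unrelated errors. Second, they distinguish agents that learn the opposite of a traversed edge from agents that do not. A robot in an open corridor is of the first kind. A software agent that must find out which command reverses its last command is of the second kind.

In the bounds stated for VECA, this distinction is worth one additional weight of the graph. We show that for AC-A\* it changes the exponent.

## 2 Problem Descriptions

Let $G=(V,E)$ be a finite, connected, bi-directed graph: its directed edges come in *pairs* $\{e,\bar e\}$ of opposite *twins*. Each edge has a positive length, which may differ from that of its twin. We write $m=|E|\ge2$ and $W=\sum_{e\in E}length(e)$ for the *weight* of $G$. The distance from $v$ to the nearest goal is $gd(v)$.

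On visiting a vertex, the agent sees the edges leaving it and their heuristic values $h(e)$. Traversing an edge *explores* it, that is, reveals its length and its head. We distinguish two models.

> **Identified twins:** Exploring $e$ also explores $\bar e$.
>
> **Hidden twins:** Exploring $e$ explores no other edge.

The algorithm is the same in both.

> **AC-A\*:** Choose an unexplored edge $f$, and a path $Q$ of explored edges from the current vertex to the tail of $f$, so as to minimize $length(Q)+h(f)$. Ties are broken arbitrarily. Walk along $Q$ and $f$. Repeat this *step* until a goal is reached.

The *complexity* of a run is the length of its walk. A run has at most $m$ steps, so its complexity is $O(mW)$.

A *potential* is a function $p:V\to\mathbb R$ with $p(u)\le length(e)+p(v)$ for every edge $e=(u,v)$. We call $h$ *consistent* if, for some potential,

$$h(e)\in[\,p(u),\ length(e)+p(v)\,]\qquad\text{for all }e=(u,v).$$

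This covers the uninformed case. It also covers classical consistent heuristics on vertices, evaluated at either end of an edge.

For arbitrary $h$, fix any potential $p$. The *signed error* $\varepsilon(e)$ is $h(e)$ minus the nearest point of the above interval, and the *error* is $\eta(e)=|\varepsilon(e)|$. We list the errors as $\eta_1\ge\dots\ge\eta_m$. Our upper bounds hold for every $p$. Two choices are of particular interest:

- For $p=gd$, the error is at most the distance from $h(e)$ to its true value $length(e)+gd(v)$.
- For $p=0$, every *admissible* heuristic, meaning $0\le h(e)\le length(e)+gd(v)$, has errors of at most $W$.

## 3 Previous Approaches

Earlier analyses either leave the agent uninformed or charge for heuristic errors linearly.

**3.1 Uninformed Exploration.** Without heuristic values, AC-A\* is a nearest neighbor rule. Logarithmic upper bounds for such rules go back to Rosenkrantz, Stearns, and Lewis [11]; see [15] for greedy mapping. The lower bound quoted above is from [8, 13]. For the nearest neighbor tour, Hurkens and Woeginger [7] gave a simple logarithmic lower bound, which Fritsch [6] carried over to trees. The term $W\log m$ in our bounds reflects this known phenomenon. Our contribution concerns the other terms.

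**3.2 Heuristic-Driven Algorithms.** The greedy rule appears in Incremental Best-First Search [10]. It reappears in graph searching with predictions, a setting introduced by Banerjee et al. [2].

The closest result to ours is by DePavia, Tani, and Vakilian [3], whose agent sees predictions at neighboring vertices. On any weighted, possibly directed graph with $n$ vertices, the greedy rule travels at most $OPT+\mathcal E_1^-+n\mathcal E_\infty^+$. Here $OPT$ is the goal distance of the start, $\mathcal E_1^-$ is the total underestimate, and $\mathcal E^+_\infty$ is the largest overestimate. They give lower bounds in these parameters and study random errors experimentally.

Other work measures different costs or treats different agents. For A\* in memory, inconsistency causes re-expansions [5, 9]. Asai [1] studies the search effort of greedy best-first search under random errors. Sturtevant and Bulitko [14] prove superlinear lower bounds for real-time agents that update their heuristic values.

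**3.3 Our Results.** With identified twins, the overhead of AC-A\* grows only as the square root of the errors (Theorem 1). With hidden twins there is one additional, linear term, which measures how much the errors of twins disagree (Theorem 2). Theorem 3 gives matching unit-length examples for each prescribed sequence of errors, up to errors of order $W$. Theorem 4 shows that, on the worst unit-length graphs, independent uniform errors shared by twins reduce the square-root term by a factor of only $\Theta(\sqrt{\log\eta})$.

The proofs use two standard tools: reweighting by a potential [4] and cutting a tree into pieces of small diameter. The main step is to count, for each heuristic level, the trips that descend through it.

## 4 Upper Bounds

A simple case shows where the square root comes from. Let twins be identified, and start the agent in the middle of a path with $2q$ unit edges. Number the edges $1,2,3,\dots$ outwards, alternating between left and right, and give edge $i$ the value $i^2$.

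After edge $i$, the next edge on the same side costs $(i+2)^2$. The next edge on the other side costs only $i+(i+1)^2$. The agent therefore changes sides in every step, and walks $\Theta(q^2)$ with errors of $O(q^2)$. By attaching a new copy to the end of the last edge, one can keep up this overhead of $\Theta(q)$ indefinitely. We now show that no graph is substantially worse.

**4.1 Levels and Pieces.** For $e=(u,v)$, define the *reduced length* and the *level* by

$$c(e)=length(e)+p(v)-p(u)\ge0,\qquad a(e)=h(e)-p(u).$$

Then $a(e)-\varepsilon(e)\in[0,c(e)]$. We regard each pair as an undirected edge of weight $c(e)+c(\bar e)=length(e)+length(\bar e)$. These weights sum to $W$.

Let step $t$ start at $x_t$, follow $Q_t$, and explore $f_t$. Put

$$r_t=c(Q_t),\qquad a_t=a(f_t),\qquad \varphi_t=r_t+a_t.$$

The path $Q_t$ is simple, so $0\le r_t\le W$. Since $length(Q)+h(f)=c(Q)+a(f)+p(x_t)$, the algorithm minimizes $c(Q)+a(f)$. We use this in the following form:

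> (∗) If a walk in $G$ from $x_t$ contains an edge that is unexplored at step $t$, then $\varphi_t$ is at most the level of the first such edge plus the reduced length of the walk before it.

The length of the whole run equals its reduced length plus $p(\text{start})-p(\text{end})$. This difference is at most $W$, and so is $\sum_t c(f_t)$. Hence

$$\text{complexity}\le 2W+\sum_t r_t=2W+\int_{-\infty}^{\infty}X(y)\,dy,\qquad X(y)=\#\{t:a_t\le y<\varphi_t\}.\tag{1}$$

For fixed $y$, call step $t$ *stranded* if $\varphi_t>y$. Since $\varphi_t\ge a_t$,

$$X(y)=\#\{\text{stranded steps}\}-\#\{t:a_t>y\}.\tag{2}$$

An *$\ell$-piece* is a connected set of undirected edges that either is a single edge or joins any two of its vertices by a path of weight at most $\ell$.

**Lemma 1** *For every $\ell>0$, the edges of a connected undirected graph of weight $W'$ can be partitioned into at most $1+4W'/\ell$ $\ell$-pieces.*

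**Proof:** Choose a rooted spanning tree, and give each remaining edge a private copy of one endpoint. It suffices to partition the resulting tree, since identifying vertices can only shorten distances.

While the weighted height exceeds $\ell/2$, take a vertex $u$ whose subtree has height above $\ell/2$ but whose children's subtrees do not. Let $v$ be its child on a longest downward path. Remove $uv$ as one piece, and the subtree below $v$ as another if it has edges. Each round removes weight above $\ell/2$ and creates at most two pieces. What remains at the end forms at most one piece. ■

**4.2 Identified Twins.** Suppose that the agent is stranded in an unfinished piece. Then the next edge that it will explore in that piece must have a high level, so the two events cancel in (2).

**Lemma 2** *With identified twins, for all $y$ and all $\ell>0$,*

$$X(y)\le 2+4W/\ell+\#\{e:y-\ell<a(e)\le y\}.$$

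**Proof:** Let the run have $T$ steps and end at $x_{T+1}$. Build a tree with nodes $1,\dots,T+1$ and root $1$, where node $t$ stands for $x_t$. The edge $f_t$ joins node $t+1$ to the first node that stands for the tail of $f_t$, and has the weight of its pair. Ancestor edges are explored before their descendants. Distinct steps explore distinct pairs, so the tree has weight at most $W$. Partition it by Lemma 1.

Let $t\ge2$ be stranded, and suppose that $f_{t-1}$ is not the last edge of its piece to be explored. Let $f_s$, with $s\ge t$, be the next one.

The tree path from node $t$ to the upper end of $f_s$ lies in the piece and has weight at most $\ell$. Each of its edges is $f_{t-1}$, an ancestor of $f_{t-1}$, or a proper ancestor of $f_s$. By the choice of $s$, all of them were explored before step $t$. As twins are identified, the path is known in both directions.

Thus (∗) gives $y<\varphi_t\le\ell+a_s$, so $a_s>y-\ell$. Different $t$ give different $s$. The other stranded steps are at most step 1 and one step per piece. The number of stranded steps is therefore at most $2+4W/\ell+\#\{s:a_s>y-\ell\}$. Now apply (2). ■

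Choosing $\ell$ separately for each scale of levels gives the main bound.

**Theorem 1** *On a bi-directed graph with identified twins, for any heuristic values and any potential, the complexity of AC-A\* is*

$$O\Big(W\log m+\sum_{i=1}^m\sqrt{W\eta_i/i}\Big).$$

*In particular, it is $O(W\log m+\sqrt{mW\eta_1})$.*

**Proof:** Since $X\le m$, the levels $|y|\le W/m$ contribute at most $2W$ to (1). For $Y=2^jW/m$ with $j\ge0$, put

$$S(Y)=\int_{Y\le|y|\le2Y}X(y)\,dy,\qquad K=\#\{e:|a(e)|\ge Y/2\},\qquad \nu(Y)=\#\{i:\eta_i\ge Y/4\}.$$

Let $0<\ell\le\min(Y/2,2W)$, and integrate Lemma 2. Its last term counts only edges counted by $K$, each for a set of $y$ of measure at most $\ell$. Hence

$$S(Y)\le K\ell+2Y(2+4W/\ell)\le K\ell+16YW/\ell.\tag{3}$$

Suppose that $Y\le4W$. Take $\ell=\min(Y/2,\sqrt{YW/K})$, or $\ell=Y/2$ if $K=0$. Then $S(Y)\le32W+17\sqrt{YWK}$. From $|a(e)|\le c(e)+\eta(e)$ we get $K\le4W/Y+\nu(Y)$. Thus

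$$S(Y)=O\big(W+\sqrt{YW\nu(Y)}\big).$$

There are $O(\log m)$ such values of $Y$.

Suppose that $Y>4W$. Then $K\le\nu(Y)$. Since $r_t\le W$, only steps with $|a_t|\ge Y/2$ contribute to $S(Y)$, so $S(Y)\le KW$. If $K\le Y/W$, this is at most $\sqrt{YWK}$. Otherwise (3) applies with $\ell=\sqrt{YW/K}<W$. In both cases $S(Y)\le17\sqrt{YW\nu(Y)}$.

Finally, $\sqrt\nu\le\sum_{i\le\nu}i^{-1/2}$ gives

$$\sum_Y\sqrt{Y\nu(Y)}\le\sum_i i^{-1/2}\sum_{Y\le4\eta_i}\sqrt Y=O\Big(\sum_i\sqrt{\eta_i/i}\Big).\quad■$$

**4.3 Hidden Twins.** With hidden twins, the agent may not know the way back through a piece. We therefore build pieces from pairs that have low levels in both directions. A *component* of a set $H$ of pairs means a connected component with at least one edge. We write $e\in H$ if the pair of $e$ belongs to $H$.

**Lemma 3** *Let all edges of $H$ have level at most $y-\ell$, and let $H$ be partitioned into $\ell$-pieces. Let $U$ be the number of pieces minus the number of components. Then, in either model,*

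$$X(y)\le1+U+\#\{e\notin H:a(e)\le y\}.$$

**Proof:** Call step $t$ an *entry* if $t=1$ or $f_{t-1}\notin H$.

Let $t$ be stranded and not an entry. Suppose that the piece of $f_{t-1}$ still contains an unexplored edge. Its tail can be reached from $x_t$ within the piece at reduced length at most $\ell$. (If the piece is a single pair, that tail is $x_t$.) Then (∗) gives $\varphi_t\le y$, a contradiction. Hence step $t-1$ completed the exploration of the piece, which happens at most once per piece.

Next, take a component that contains some $x_t$, and the first such $t$. Every vertex visited earlier is an earlier $x_s$. So $t$ is an entry, and no edge of the component has been explored yet. One of these edges leaves $x_t$, so $t$ is not stranded.

Thus every component that contains some $x_t$ has an entry that is not stranded. The number of stranded steps is therefore at most the number of entries plus $U$, and hence at most $1+U+\#\{t:f_t\notin H\}$. Every step with $a_t>y$ has $f_t\notin H$, so (2) gives the claim. ■

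Define the *skew* of the heuristic as $\sigma=\sum_{\{e,\bar e\}}|\varepsilon(e)-\varepsilon(\bar e)|$.

**Theorem 2** *On a bi-directed graph with hidden twins, for any heuristic values and any potential, the complexity of AC-A\* is*

$$O\Big(W\log m+\sum_i\sqrt{W\eta_i/i}+\sigma\Big).$$

*In particular, it is $O(W\log m+\sum_i\eta_i)$.*

**Proof:** Let $H$ consist of the pairs with both levels at most $y-\ell$. Applying Lemma 1 to each component gives $U\le4W/\ell$. Put $M(z)=\#\{e:a(e)\le z<a(\bar e)\}$. Lemma 3 then yields the inequality of Lemma 2 with the additional term $M(y-\ell)$.

Repeat the proof of Theorem 1. At scale $Y$, the argument $z=y-\ell$ satisfies $Y/2\le|z|\le5Y/2$, so each $z$ occurs at no more than three scales. The additional terms total at most

$$3\int M(z)\,dz=3\sum_{\{e,\bar e\}}|a(e)-a(\bar e)|\le3(\sigma+W).$$

The second bound follows from $\sigma\le\sum_i\eta_i$ and $2\sqrt{W\eta_i/i}\le W/i+\eta_i$. ■

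An agent with hidden twins thus keeps the square-root bound as long as twins have equal signed errors.

## 5 Lower Bounds

The path example in Section 4 treats errors of one magnitude. To match Theorem 1 for a whole sequence of errors, we nest oscillations of different widths on the same path. For hidden twins, we let each error hide one short way back.

**Theorem 3** *Let $N\ge4$ be a power of two, and let $N\ge\eta_1\ge\dots\ge\eta_N\ge0$, with $\eta_i=0$ for $i>N$. In each model there is a unit-length graph with $\Theta(N)$ edges and an admissible heuristic whose $i$th largest error for $p=0$ is at most $\eta_i$, such that AC-A\* with suitable tie-breaking has complexity*

1. *$\Omega(N\log N+\sum_i\sqrt{N\eta_i/i})$ with identified twins, where the graph is a tree;*
2. *$\Omega(N\log N+\sum_i\eta_i)$ with hidden twins, where the graph is planar.*

**Proof:** We give three constructions. Part 1 follows from the more costly of A and B, and part 2 from the more costly of A and C. Each has a *spine*, a path with vertices $0,1,2,\dots$, and starts at 0.

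*Construction A: the logarithmic term.* This adapts the construction in [6, 7] to both models. The spine ends in the goal $N$, and each of $1,\dots,N-1$ has a leaf. The edges leaving spine vertex $x$ away from the start have value 1 if $x$ is even and 0 if $x$ is odd. Edges towards the start have value 0. The heuristic is admissible and has no errors.

If twins are hidden, let the agent follow each newly explored edge away from the start by its twin, which costs 0. After first reaching $x$, the agent thus stands at $x-1$ with hidden twins and at $x$ with identified twins.

Let $2^j$ be the largest power of two dividing $x$. We claim that the agent can now visit exactly the leaves at $x-1,x-2,x-4,\dots,x-2^{j-1}$ and then advance to $x+1$. If this has held so far, the unvisited leaves before $x$ are these and some at even positions at most $x-2^j$.

If $x$ is odd, advancing costs at most 1 and every older leaf costs at least 1, so the agent may advance. If $x$ is even, the leaf at $x-1$ costs at most 1, and every other available edge has value 1. After that leaf, the agent goes to a nearest available edge. From $x-2^i$, the vertices $x-2^{i+1}$ and $x$ are equally near, and no available edge is nearer. This proves the claim.

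For even $x$, the detour has length at least $2^j$. Summing over $x<N$ gives $\Omega(N\log N)$.

*Construction B: identified twins.* Call $(Y,K)$ a *candidate* if $Y$ and $K$ are powers of two with $1\le K\le N$, $Y\le\eta_K$, and $YK\ge1024N$. List the coordinatewise maximal candidates as $(Y_j,K_j)$, with $Y_j$ decreasing and $K_j$ increasing.

Grouping indices by powers of two gives $\sum_i\sqrt{N\eta_i/i}\le\sum_K\sqrt{NK\eta_K}$. The terms with $K\eta_K<2048N$ total $O(N\log N)$. Every other term is at most $\sqrt{2NYK}$ for a candidate $(Y,K)$. Over the candidates dominated by one maximal candidate, $\sqrt{YK}$ is bounded by a double geometric series. Hence

$$\sum_i\sqrt{N\eta_i/i}=O\Big(N\log N+\sum_j\sqrt{NY_jK_j}\Big).\tag{4}$$

Let $L_j$ be the least power of two with $L_j^2\ge NY_j/K_j$, and let $q_j=Y_j/(4L_j)$. Then $q_j$ is an integer with

$$q_j\ge\tfrac18\sqrt{Y_jK_j/N}\ge4.$$

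Moreover, $32\le L_j\le N$, and the $L_j$ decrease.

The spine ends in the goal $2N$. For each $j$, cut $1,\dots,N$ into *blocks of class $j$*, each with $L_j$ consecutive vertices. Any two blocks are nested or disjoint. A block of class $j$ receives $q_j$ edges, the $i$th of level $Y_j/2+2iL_j$:

- For $i<q_j$, the edge leads to a new leaf. It leaves the first vertex of the block if $i$ is odd and the last vertex if $i$ is even.
- Edge $q_j$, of level $Y_j$, is the forward spine edge leaving the block. A spine edge that leaves several blocks takes the largest of these levels.

All other edges have level 0. Take $p=0$ and $h=a$.

The heuristic is admissible, since positive values are at most $N$ and occur only at vertices of goal distance at least $N$. Class $j$ uses at most $Nq_j/L_j\le K_j/4$ edges, so the tree has $\Theta(N)$ edges. If the $i$th largest level belongs to class $j$, then $i\le K_j$, and this level is at most $Y_j\le\eta_{K_j}\le\eta_i$. The errors therefore satisfy the required bounds.

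We show by induction that each step explores an available edge of least level. If this has held so far, the available edges are one spine edge $(x,x+1)$ and leaf edges of blocks containing $x$. Let $e$ have the least level, and let $e'$ be another available edge.

Then $e'$ has a positive level, which comes from a block $B\ni x$ of some class $j$. The edge $e$ is the spine edge of level 0, or takes its level from $B$ or from a block inside $B$. In every case, $a(e')-a(e)\ge2L_j$ and both tails lie in $B$. Reduced edge lengths are at most 2, so the explored path between the tails has reduced length below $2L_j$. Thus $e$ is strictly cheaper than $e'$.

Spine edges inside a block have lower levels than its leaves. The leaves of a block are therefore explored after its last vertex has been reached, in consecutive steps and in the order of their indices. Each step to a leaf after the first crosses the block. Class $j$ thus accounts for travel of at least

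$$\frac N{L_j}(q_j-2)(L_j-1)\ge\frac{Nq_j}4\ge\frac1{32}\sqrt{NY_jK_j}.$$

Together with (4) and Construction A, this proves part 1.

*Construction C: hidden twins.* The spine ends at $N$. A second path of length $N$ leads from 0 to the goal. For each $i$ with $\eta_i\ge1$, put $d_i=\lfloor\eta_i\rfloor$, and join a new vertex $z_i$ to the spine vertices 0 and $d_i$. Assign the following values.

| Edge | Value |
|---|---|
| spine, forward | $0$ |
| spine, backward | $1/4$ |
| $(0,z_i)$ | $1/2$ |
| first edge of the path to the goal | $3/4$ |
| $(z_i,0)$ | $1$ |
| $(d_i,z_i)$ | $d_i+1$ |
| all others | $0$ |

The heuristic is admissible. Its only errors are $d_i\le\eta_i$, on the edges $(d_i,z_i)$.

The agent first explores the spine forwards and backwards. At 0 it then chooses some unexplored $(0,z_i)$, followed by $(z_i,d_i)$. From $d_i$, the cheapest unexplored edge at 0 costs at most $d_i+3/4$. An edge $(d_j,z_j)$ costs at least $\max(d_i-d_j,0)+d_j+1\ge d_i+1$. An available edge $(z_j,0)$ costs $d_i+2$.

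The agent therefore walks back along the spine. It repeats this for every $z_i$ before taking the path to the goal. Its travel is at least $\sum_i d_i\ge\sum_i\eta_i-N$, which together with Construction A proves part 2. ■

For admissible heuristics we may take $p=0$ and $\eta_1\le W$ in Theorems 1 and 2. Setting $\eta_1=\dots=\eta_N=N$ in Theorem 3 matches the resulting bounds.

**Corollary 1** *Over bi-directed graphs with at most $m$ edges and admissible heuristics, the worst-case ratio of the complexity of AC-A\* to the weight is $\Theta(\sqrt m)$ with identified twins and $\Theta(m)$ with hidden twins.*

## 6 Average-Case Results

Construction B places its errors carefully, so one might expect random errors to be much less harmful. They do have one advantage. The agent oscillates only if low edges first lead it far from other low edges, and under random errors a long route of low edges is unlikely unless the graph is wide along it. Logarithmic width is enough, however, so the gain is small.

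> **Random errors:** Let $h_0$ be consistent. For each pair, independently draw $\xi(e)=\xi(\bar e)$ uniformly from $[0,\eta]$, and put $h=h_0+\xi$.

Adding a constant to all values does not affect AC-A\*, so the errors could equally be centered at zero.

**Theorem 4** *Consider random errors on unit-length bi-directed graphs, in either model and with any tie-breaking.*

1. *If $2\le\eta\le m$, the expected complexity of AC-A\* is $O(m\log m+m\sqrt{\eta/\log\eta})$.*
2. *For all $2\le\eta\le N$ there is a graph with $\Theta(N)$ edges on which, for $h_0=0$, the expected complexity is $\Omega(N\sqrt{\eta/\log\eta})$.*

**Proof:** Put $R=\lceil\sqrt{\eta/\ln\eta}\rceil\ge2$.

*Upper bound.* Use the potential of $h_0$. Then $W=m$ and $\xi(e)\le a(e)\le\xi(e)+2$. Put $\ell=8R+4$. For $0<u<\eta$, let $H_u$ be the set of pairs with $\xi\le u$. It contains each pair independently with probability $\rho=u/\eta$. Distances in $H_u$ are measured in hops.

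Choose a maximal set of non-isolated vertices of $H_u$ at pairwise distance above $2R$, and call them *centers*. Grow a shortest-path forest from them. Assign each remaining pair of $H_u$ to the tree of one of its endpoints. Each resulting set has radius at most $2R+1$, and pairs have weight 2, so these sets are $\ell$-pieces.

Let $U(u)$ be the quantity in Lemma 3. It is at most the number of centers that share their component with another center. Each such center has a vertex at distance exactly $R$.

Define the *volume* of $v$ as the number of edges of $G$ whose tails lie within distance $R$ of $v$ in $H_u$. Choose the real number $s>0$ so that $(1-\rho)^s=R^{-1/2}$. The balls of radius $R$ around the centers are disjoint. Hence at most $2m/(sR)$ centers have volume above $sR/2$.

Call a vertex *thin* if it has volume at most $sR/2$ and some vertex lies at distance $R$ from it. To bound the probability that a fixed $v$ is thin, reveal $H_u$ by breadth-first search from $v$. Round $i$ examines the pairs between layer $i$ and the vertices not yet reached. None of these pairs was examined before.

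A round that examines at most $s$ pairs ends the search with conditional probability at least $(1-\rho)^s=R^{-1/2}$. If $v$ is thin, at least $R/2$ of the rounds $0,\dots,R-1$ are of this kind, and the search survives all of them. This has probability at most $(1-R^{-1/2})^{R/2}\le e^{-\sqrt R/2}$. Since $|V|\le m$,

$$\mathbb E\,U(u)\le\frac{4m}{R\ln R}\ln\frac1{1-\rho}+me^{-\sqrt R/2}.$$

As $\int_0^1\ln\frac1{1-\rho}\,d\rho=1$, it follows that

$$\mathbb E\int_0^\eta U(u)\,du=O\Big(\frac{m\eta}{R\ln R}\Big).\tag{5}$$

We now split the integral in (1) into three ranges. Note that $X(y)=0$ for $y<0$.

- The range $0\le y\le\ell+2$ contributes at most $m(\ell+2)$.
- For $y=u+\ell+2$ with $0<u<\eta$, Lemma 3 gives $X(y)\le1+U(u)+\#\{e:u<\xi(e)\le u+\ell+2\}$. This range contributes at most $\eta+\int_0^\eta U(u)\,du+m(\ell+2)$.
- For $y=\eta+2+\ell'$ with $\ell'\ge\ell$, apply Lemmas 1 and 3 to the set of all pairs, with $\ell'$ in place of $\ell$. This gives $X(y)\le1+4m/\ell'$. Also, $X(y)=0$ for $\ell'\ge m$. This range contributes $O(m\log m)$.

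By (5), the expected total is $O(m\log m+mR+m\eta/(R\ln R))$. The choice of $R$ proves part 1.

*Lower bound.* Put $L=2R$. A *gadget* has vertices $v_0,\dots,v_R$, with consecutive ones joined by $\lceil16\ln(2R)\rceil$ internally disjoint paths of length two. Each of $v_0$ and $v_R$ has $\lceil\eta/L\rceil$ leaves. An *exit edge* leads from $v_R$ to the first vertex of the next gadget.

A gadget has $\Theta(\sqrt{\eta\ln\eta})$ edges. Chain $\lceil N/\sqrt{\eta\ln\eta}\rceil$ gadgets, start at the first $v_0$, and let the last exit lead to the goal. If $\eta$ is bounded, the goal distance is already $\Omega(N)$. We may therefore assume that $\eta$ is large.

Fix a gadget. Let $A$ be the event that its exit has value at least $3\eta/4$, and that every two consecutive $v_i$ are joined by a path with both values at most $\eta/4$. Then

$$\Pr(A)\ge\tfrac14\big(1-R(15/16)^{16\ln(2R)}\big)\ge\tfrac18.$$

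On $A$, a path $\Pi$ of length $L$ joins $v_0$ and $v_R$, with values at most $\eta/4$ in both directions.

Suppose that $A$ holds and that a step explores an edge $f$ leaving $v_0$ or $v_R$, with $\xi(f)>\eta/4+L$. Then every edge $g$ leaving either vertex with $\xi(g)<\xi(f)-L$ is already explored. Otherwise, go from the tail of $f$ to $g$, using $\Pi$ if necessary. The first unexplored edge on this route would be cheaper than $f$.

Inside $(\eta/4+L,\ 3\eta/4-L)$, place $\Omega(\eta/L)$ disjoint *windows* of width $4L$. Call a window *good* if some leaf edge of $v_0$ has its value in the open first quarter, and some leaf edge of $v_R$ has its value in the open third quarter. Each window is good with probability at least $(1-1/e)^2$, independently of $A$.

Select two such leaf edges from each good window. Their values are more than $L$ apart from one another and, on $A$, from that of the exit. The exit must be explored. On $A$, the selected edges are therefore all explored before it, in increasing order of value.

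Each good window then forces a walk from $v_0$ to $v_R$, of length at least $L$. These walks occupy disjoint periods, also across gadgets. Each gadget thus contributes $\Omega(\eta)$ in expectation, which proves part 2. ■

## 7 Extensions

Theorem 1 carries over to the greedy algorithm of [3]. There the agent sees all edges at the vertices selected so far, together with predictions $h(v)$ for their neighbors. It selects the new neighbor that minimizes known distance plus prediction.

**Corollary 2** *On an undirected unit-length graph with $n$ vertices, let $\eta_1\ge\dots\ge\eta_n$ be the errors $|h(v)-gd(v)|$. The greedy algorithm of [3] travels*

$$O\Big(n\log n+\sum_i\sqrt{n\eta_i/i}\Big)=O(n\log n+n\sqrt{\eta_1}).$$

**Proof:** Take $p=gd$. If step $t$ selects $v$, put $a_t=h(v)-p(v)$, and let $r_t$ be the reduced length of the whole move. The algorithm minimizes $\varphi_t=r_t+a_t$, and $0\le r_t\le2n$. Its travel is at most $n+\sum_t r_t$.

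Let $f_t$ join $v$ to the start or to a previously selected neighbor. These edges form a tree of weight below $2n$. The proof of Lemma 2 applies to this tree, with the path inside the piece extended through $f_s$, and with vertices counted in place of edges. The summation in Theorem 1 then applies with $W=2n$ and $m=n$. ■

On these graphs, this improves the bound of [3] whenever the largest error is an overestimate much larger than $\log n$.

## 8 Conclusion

We determined, up to constant factors, how the worst-case complexity of AC-A\* on bi-directed graphs depends on the inconsistency of its heuristic values, for errors up to the order of the weight. An agent that learns how to undo its moves pays for the square root of the errors. An agent that does not can pay for them in full, and the additional cost is bounded by the disagreement between twins. On the worst unit-length graphs, independent uniform errors shared by twins save only a factor of $\sqrt{\log\eta}$ in the square-root term.

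The case made in [12] for supervising a heuristic-driven agent is therefore stronger than the sublogarithmic lower bound suggests. Even admissible heuristic values can make AC-A\* exceed the weight of the graph by a polynomial factor.
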